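# Dynamical simulation via diagonalization with provably optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational fast-forwarding simulates a quantum system by writing its time step as $U\approx WDW^\dagger$ with $D$ diagonal. Small circuits for $W$ have so far been tied to special structure. Here we show that every unitary has such a form, and we determine its cost. For $M$ steps at fixed average fidelity, $W$ needs $\tilde O(M)$ uses of $U$, whatever the dimension. If $U^t$ is available at cost $t^\alpha$, then $W$ costs $M^{\max(\alpha,1/2)+o(1)}$, and this exponent is optimal even after unlimited training. In the black-box setting, diagonalization thus reproduces every speedup up to a quadratic one, and in general no more. Polynomial-size circuits for $W$ also exist without any ancilla, and they can be made accurate on every input state when the quasi-energies of a Hamiltonian fill the circle.

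***Introduction.*** Simulating $M$ time steps of a quantum system normally takes a circuit whose size grows linearly with $M$. This is unavoidable for black-box Hamiltonians [2], and there are strong obstructions to exponential savings for explicit ones [3,4]. Particular systems can nevertheless be fast-forwarded [3,5], and the usual route is diagonalization. If $U=WDW^\dagger$, then $U^t=WD^tW^\dagger$, and time enters only through rotation angles [3,6].

Several learning algorithms search for such a $W$ variationally [1,7,8]. For the Resource-Efficient Fast Forwarding (REFF) algorithm, Gibbs et al. [1] proved that the amount of training data needed is polynomial in the number $K$ of trainable gates. They note that the approach therefore depends on the size of $K$, and they express the hope that polynomial $K$ is not confined to free fermions.

This leaves two questions. The first is which systems the ansatz can express. Polynomial-size diagonalizing circuits have been published for free fermions and other structured families [9–12]. For general Hamiltonians there is the double-bracket iteration [13], whose depth grows exponentially with the number of iterations. The second question is whether the ansatz loses anything: if a system can be fast-forwarded by some method, can it be fast-forwarded by diagonalization?

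In this letter we answer both questions for the average-fidelity criterion of Ref. [1]. The ansatz expresses every efficiently simulable dynamics with polynomially many gates. Given black-box access to a faster simulation, it inherits the speedup up to a sharp threshold at $\sqrt M$.

***General Framework.*** Let $U$ act on $n$ qubits, and put $d=2^n$ and $\tau=\mathrm{Tr}/d$. We write $\|X\|$ for the operator norm and $\|X\|_\tau^2=\tau(X^\dagger X)$. An *$(M,\eta)$-diagonalization* of $U$ is an $n$-qubit unitary $W$ together with a diagonal unitary $D$ such that

$$\|U^t-WD^tW^\dagger\|_\tau^2\le\eta\qquad(t=1,\dots,M).\tag{1}$$

Eq. (1) gives a mean simulation fidelity of at least $1-\eta$ for any input ensemble that averages to the maximally mixed state. This covers both ensembles used in Ref. [1].

It matters that $W$ is a unitary on the system alone. Phase estimation attaches an energy label to a given state. In contrast, $W$ must produce $2^n$ orthonormal states, almost all of them approximate eigenstates, from their classical names.

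To compare diagonalization with an arbitrary fast-forwarding method, we allow the gates

$$\mathcal O_k=\sum_{t=0}^{2^k-1}|t\rangle\langle t|\otimes U^t$$

and their inverses, at a cost of $2^{\alpha k}$ each, where $0\le\alpha\le1$. The *cost* of a circuit is the total cost of these gates. The value $\alpha=1$ corresponds to repeating controlled-$U$, and $\alpha=0$ to exponential fast-forwarding.

***Diagonalization algorithm.*** The construction has four steps.

1. Divide the eigenphases of $U$ into $\tilde O(M)$ bins and record their weights.
2. Give each bin a set of computational basis states slightly smaller than its spectral subspace.
3. Apply a random circuit, filter each set into its bin, and orthonormalize.
4. Extend the resulting isometry to a unitary.

The slack in step 2 makes steps 3 and 4 well conditioned. Filtering directly at the finest resolution would cost about $M^{\alpha+1/2}$. We instead filter from coarse to fine, so that expensive filters are used rarely.

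Only the histogram has to be learned. Phase estimation on $\tilde O(M)$ random product states suffices, independently of $n$, and no cost function is optimized (Appendix C).

Several ingredients are borrowed. Randomized eigensolvers find a basis of a spectral subspace by projecting a random one [14], and hashing a dense recognizable set is a classical relative [15]. Nested filtering follows variable-time amplitude amplification [16]. Step 4 uses a block Householder transformation [17]; Cook [18] treated the analogous extension problem for polynomially many states. Singular value transformation [19] turns these formulas into circuits.

***Resource Bounds.*** Formal statements and proofs are in Appendix B.

**Theorem 1** (Cost of diagonalization – Informal). *Fix $\eta\le1/2$ and let $M\le2^{n/20}$. Every $U$ has an $(M,\eta)$-diagonalization whose $W$ can be implemented, with clean ancillas, at cost*

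$$M^{\max(\alpha,\,1/2)+o(1)}.$$

*For $\alpha>1/2$ the cost is $\tilde O(M^\alpha)$. Conversely, for each $\alpha$ some $U$ requires cost $\Omega(M^{\max(\alpha,1/2)})$, even from circuits with $2^{n/4}$ gates chosen with full knowledge of $U$.*

At $\alpha=1$, diagonalizing for $M$ steps costs the same as simulating $M$ steps, up to logarithms. At $\alpha=0$, the theorem gives an exponential oracle separation between fast-forwarding and diagonalization. Since the circuit may depend on $U$, no amount of training evades this lower bound. Its proof combines the hybrid argument [20] with concentration of measure, in the manner of Ref. [21].

The ansatz of Ref. [1] uses exactly $n$ qubits. We can meet this restriction at polynomial overhead.

**Theorem 2** (Ancilla-free diagonalization – Informal). *For every circuit $U$ with $G$ gates there are an ancilla-free circuit $W$ with $\mathrm{poly}(n,G,1/\epsilon)$ gates and a diagonal $D$ on $O(\log(1/\epsilon))$ qubits with $\|U-WDW^\dagger\|_\tau\le\epsilon$. The analogous statement holds for Hamiltonians.*

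So for every Trotter step, an ansatz with polynomially many parameters contains a point where the expected REFF cost is at most $\epsilon^2$. The proof replaces the control qubit by a small frozen subspace of the system. This adapts Kitaev's use of a known eigenvector as a phase reference [22].

Average-case accuracy allows a small subspace to be treated wrongly. Under a spectral condition, this can be avoided.

**Theorem 3** (Worst-case diagonalization – Informal). *Let $U=e^{-iH\Delta t}$, where $H$ has $G$ Pauli terms. Suppose that every arc of length $\epsilon$ contains at least a fraction $\rho$ of the eigenvalues of $U$. Then $\|U-WDW^\dagger\|=O(\epsilon)$ for an ancilla-free $W$ with $\mathrm{poly}(n,G,1/\epsilon,1/\rho)$ gates. If the eigenvalues are uniformly distributed up to error $\epsilon$, one can take*

$$D=\bigotimes_{k=1}^{\lceil\log_2(1/\epsilon)\rceil}\mathrm{diag}\big(1,e^{2\pi i/2^k}\big).\tag{2}$$

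Some spectral condition is needed unless QMA = QCMA. Without one we could take $\Delta t=1/G$, and some column of $W$ would be a low-energy state of $H$ with a short classical description. The proof follows the pattern of the QR algorithm and of finite-spectrum approximation in operator algebras [23].

***Examples.*** For any Trotter step with $G$ gates, Theorem 1 gives a circuit for $W$ with $\tilde O(GM)+\mathrm{poly}(n)M^{0.51}$ gates. Commuting local Hamiltonians have $\alpha=0$ [3], so $M^{1/2+o(1)}$ evolutions diagonalize any of them.

Consider next the Heisenberg chain studied in Ref. [1], or any nontrivial translation-invariant nearest-neighbor qubit chain, including a chaotic one. Fix $\epsilon$. As $n\to\infty$, the last part of Theorem 3 applies for all but a vanishing fraction of $\Delta t\in[0,1]$ (Appendix C). After a polynomial-size change of basis, the time step then acts on every state, up to error $O(\epsilon)$, as the same few freely precessing spins.

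***Discussion.*** A polynomial-size approximate diagonalization always exists, so finding one is not evidence that a system can be fast-forwarded. What matters is how its size grows with $M$. Speedups beyond quadratic may require a different ansatz.

These results do not speed up generic dynamics, and the polynomials in Theorems 2 and 3 are far too large for present hardware. The lower bound is relative to an oracle. For $\alpha<1$, the upper bound becomes a bound on the total gate count only when the histogram can be evaluated cheaply, as for a flat spectrum. It remains open whether the optimal cost can be reached without ancillas, and whether an explicit local Hamiltonian exhibits the $\sqrt M$ barrier.

# Supplementary Material

## Appendix A: Block encodings, random circuits and unitary completion

We identify a projector $A$ with its range. An *isometry on $A$* is an operator $Y$ with $Y^\dagger Y=A$. Suppose that $X=XA$ is bounded below by $\sigma$ on $A$. Its *polar factor* $X(X^\dagger X)^{-1/2}$ is an isometry on $A$ with the same range as $X$, and it is $O(1/\sigma)$-Lipschitz near $X$. The letters $c,C$ denote positive absolute constants.

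We recall the following results.

**Fact A.1** ([19]). A circuit *block-encodes* $X$ if $X$ is its block between two subspaces with efficient membership tests. Products of block-encoded operators are block-encoded. So are linear combinations, after division by the sum of the absolute coefficients. Moreover:

- (a) If $s>1$ and $\|X\|\le3/(4s)$, then $O(s\log(s/\xi))$ uses of the circuit and its inverse block-encode $sX$ to error $\xi$.
- (b) If $X$ is bounded below by $\sigma$ on its input subspace, then $O(\sigma^{-1}\log(1/\sigma\xi))$ uses block-encode its polar factor, or $\sigma/2$ times its pseudoinverse, to error $\xi$.

**Fact A.2** (Phase estimation [22]). With $O(\log(1/\xi))$ calls to $\mathcal O_k$, where $2^k=O(1/w)$, an eigenphase $\theta$ can be estimated coherently to within $w$, except with probability $\xi$. Estimating, testing the estimate and uncomputing block-encodes $f(U)$, where $f(\theta)\in[0,1]$ is the probability of passing the test.

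**Fact A.3** ([24]). Let $V$ be a random circuit with $\mathrm{poly}(n,k)\log(1/\xi)$ two-qubit gates, multiplied by a uniform phase. Every monomial of degree at most $k$ in the entries of $V$ and $\bar V$ has expectation within $\xi$ of its Haar value.

**Fact A.4** ([25]). Let $f$ be a function on $\mathrm U(d)$ that is $L$-Lipschitz in the Frobenius norm. Under Haar measure, $\Pr[|f-\mathbb Ef|>s]\le Ce^{-cds^2/L^2}$.

**Fact A.5** ([26]). Let $p\le q$. A $q\times p$ complex Gaussian matrix has the same law of singular values as a $p\times p$ bidiagonal matrix with diagonal $\chi_q,\dots,\chi_{q-p+1}$ and off-diagonal $\chi_{p-1},\dots,\chi_1$. Here the entries are independent, and $\chi_k$ is the length of a Gaussian vector in $\mathbb C^k$.

These facts give a random circuit that puts subspaces in general position.

**Lemma A.1** (Scrambling). *Let $d$ be large and $d^{-1/20}\le\delta\le1/2$. There is a random circuit $V$ with $\mathrm{poly}(n/\delta)$ gates and the following property. For fixed projectors $A,B$ and a fixed isometry $Y$ on $A$, each statement below holds with probability at least $1-1/d$. The same is true for $V^\dagger$.*

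- *(a) If $\tau(A),\tau(B)\le\beta$ and $\beta\ge d^{-1/10}$, then $\|BVA\|\le5\sqrt\beta$.*
- *(b) If $\tau(B)\ge d^{-1/10}$ and $\tau(A)\le(1-\delta)\tau(B)$, then $BV$ is bounded below on $A$ by $\delta\sqrt{\tau(B)}/10$.*
- *(c) If $\tau(A)\le1-\delta$, then $A-VY$ is bounded below on $A$ by $\delta^2/30$.*

*Proof.* We first take $V$ Haar-random. We prove the statements with constants $4$, $1/5$ and $1/20$, and with failure probability $e^{-c\sqrt d}$.

Consider a $bd\times ad$ Gaussian matrix with $a\le b\le1$ and entries of variance $1/d$. Put $t=d^{-1/4}$. Except with probability $e^{-c\sqrt d}$, every $\chi_k$ in Fact A.5 is within $t$ of $\sqrt{k/d}$. The bidiagonal matrix then has norm at most $\sqrt b+\sqrt a+2t$. By diagonal dominance, its symmetric part is at least

$$\min_{0\le j<ad}\Big(\sqrt{b-j/d}-\sqrt{a-j/d}\Big)-2t=\sqrt b-\sqrt a-2t .$$

So all singular values lie between these two bounds.

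The map $VA$ has the law of $\Xi(\Xi^\dagger\Xi)^{-1/2}$ for a $d\times\tau(A)d$ Gaussian matrix $\Xi$, and $B\Xi$ is Gaussian too. Statement (a) is trivial for $\beta\ge1/16$. Otherwise, enlarge $A$ and $B$ to rank $\lfloor\beta d\rfloor$ to obtain

$$\|BVA\|\le\frac{2\sqrt\beta+2t}{3/4-2t}\le4\sqrt\beta .$$

In (b), with $b=\tau(B)$, the smallest singular value is at least $(\delta\sqrt b/2-2t)/(2+2t)\ge\delta\sqrt b/5$. This estimate also holds with $\delta/2$ in place of $\delta$.

In (c), $VY$ has the law of $VA$. Write $V=S^\dagger V_0S$ with $S,V_0$ independent and Haar-random. Let $B$ project onto the eigenphases of $V_0$ of modulus at least $\delta$. Let $\varphi$ be the trapezoid equal to $1$ on $[-\delta,\delta]$ and to $0$ outside $[-2\delta,2\delta]$. Then $\tau(\varphi(V_0))$ has mean $3\delta/2\pi<0.48\delta$, and it is $O(1/(\delta\sqrt d))$-Lipschitz by the Hoffman–Wielandt inequality. Fact A.4 gives $\tau(B)\ge1-\delta/2$. Applying (b) to $S$, for unit $v\in A$ we get

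$$\|v-Vv\|\ge\frac{2\delta}{\pi}\|BSv\|\ge\frac{\delta^2}{20}.$$

We now pass to circuits. In the three cases, let $X$ be respectively

$$\frac{AV^\dagger BVA}{20\beta},\qquad A-\frac{AV^\dagger BVA}{16\,\tau(B)},\qquad A-\frac{(A-VY)^\dagger(A-VY)}4 .$$

We always have $\|X\|\le d$. For Haar $V$, except with probability $e^{-c\sqrt d}$, we have $\|X\|\le1-\kappa$ with $\kappa=1/5$, $\delta^2/400$ and $\delta^4/1600$ respectively.

Put $k=\lceil3n/\kappa\rceil=O(nd^{1/5})$. The Haar expectation of $\mathrm{Tr}X^{2k}$ is at most

$$d(1-\kappa)^{2k}+d^{2k+1}e^{-c\sqrt d}\le2d(1-\kappa)^{2k}.$$

This trace is a polynomial of degree at most $4k$ whose coefficients have absolute sum $d^{O(k)}$. Fact A.3 with $\xi=d^{-Ck}$ therefore bounds its expectation over circuits by $3d(1-\kappa)^{2k}$. By Markov's inequality, $\Pr[\|X\|>1-\kappa/2]\le3de^{-\kappa k}\le1/d$. The bound $\|X\|\le1-\kappa/2$ implies (a)–(c). The argument for $V^\dagger$ is identical. ∎

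Part (c) allows an isometry to be extended to a unitary.

**Lemma A.2** (Completion). *Let $Y$ be an isometry on $A$, and let $V$ be a unitary such that $E=A-VY$ is bounded below on $A$ by $\sigma$. Then $T=E^\dagger A$ is invertible on $A$, with $\|T^{-1}\|\le2/\sigma^2$. The operators*

$$Q=1-ET^{-1}E^\dagger,\qquad W=V^\dagger Q\tag{A1}$$

*are unitary, and $WA=Y$. Every eigenvalue $\lambda\ne1$ of $Q$ satisfies $|1-\lambda|\ge\sigma^2/2$.*

*Proof.* Expanding gives $T+T^\dagger=E^\dagger E\ge\sigma^2A$, which bounds $T^{-1}$. The same identity gives $Q^\dagger Q=1$. Next, $QA=A-ET^{-1}T=VY$. Finally, $1-Q$ vanishes on the orthogonal complement of the range of $E$. On that range it is bounded below by $\sigma^2/\|T\|\ge\sigma^2/2$. ∎

We call $W$ a *completion* of $Y$. Each completion uses a fresh random circuit.

## Appendix B: Proofs of results presented in the main text

### 1. Histograms

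Let $\mu$ be the eigenphase distribution of $U$, and let $0<\eta\le1/2$. Cut the circle into $R$ equal bins with centers $\theta_j$. The *core* $I_j$ is the middle fraction $1-\eta$ of bin $j$. By averaging over rotations of the grid, we may assume $\sum_j\mu(I_j)\ge1-\eta$.

Let $2^r$ be the least power of two that is at least $R/\eta$. Round $(1-\eta)\mu(I_j)$ down to a multiple $a_j$ of $2^{-r}$. Then

$$a_j\le(1-\eta)\mu(I_j),\qquad1-3\eta\le\sum_ja_j\le1-\eta.\tag{B1}$$

A *block* is a projector onto consecutive basis states of the first $r$ qubits. Choose disjoint blocks $A_j$ with $\tau(A_j)=a_j$, ignoring bins with $a_j=0$. Set

$$A=\sum_jA_j,\qquad D=\sum_je^{i\theta_j}A_j+(1-A).$$

**Lemma B.1.** *If a unitary $W$ maps each $A_j$ into the spectral subspace of bin $j$, then*

$$\|U^t-WD^tW^\dagger\|_\tau^2\le(\pi t/R)^2+4\tau(1-A).$$

*Proof.* The operators $(U^t-e^{it\theta_j})WA_j$ have norm at most $\pi t/R$, orthogonal domains and orthogonal ranges. Hence $\|(U^tW-WD^t)A\|\le\pi t/R$. On $1-A$ we use the trivial bound $2$. ∎

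For a Hermitian $H$, we use bins of width $w$ on the real line and put $D=\sum_j\theta_jA_j$. The same proof gives

$$\|(HW-WD)A\|\le w/2,\qquad\|H-WDW^\dagger\|_\tau^2\le w^2/4+\|H\|^2\tau(1-A).\tag{B2}$$

### 2. Upper bound on the cost

A circuit *implements $W$ to error $\zeta$* if it maps $\psi\otimes|0\rangle$ to within $\zeta$ of $W\psi\otimes|0\rangle$ for every unit vector $\psi$. The notation $\tilde O$ hides powers of $\log M$ and the dependence on fixed parameters.

**Theorem B.1** (First half of Theorem 1). *Fix $\alpha\in[0,1]$ and $\eta,\gamma\in(0,1/2]$. Let $n$ be large and $M\le d^{1/20}$. Every $U$ has an $(M,\eta)$-diagonalization, with $D$ on $O(\log M)$ qubits, such that $W$ is implemented to error $\eta/M$ at cost*

$$\tilde O\big(M^{\max(\alpha,\,1/2+\gamma)}\big).$$

*The rest of the circuit consists of $\mathrm{poly}(n)M^{1/2+\gamma}$ two-qubit gates and $\mathrm{polylog}\,M$ lookups in a table with $\tilde O(M)$ entries.*

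*Proof.* We may assume that $M$ exceeds any given constant. It suffices to obtain Eq. (1) with $O(\eta)$ on the right.

*Parameters.* Put $\xi=M^{-20}$ and $\Lambda=C\log M$. Let $b$ be the least power of $4$ with $b^\gamma\ge\Lambda$. Let $L$ be minimal with $R:=b^L\ge M/\eta$. Then $b=\mathrm{polylog}\,M$ and $R=\tilde O(M)$. Take the histogram of Section 1. Its nonzero weights are at least $2^{-r}\ge d^{-1/10}$.

*Pruning.* For $0\le\ell\le L$, let $J_{j,\ell}$ be the set of phases within $4\pi b^{-\ell}$ of $\theta_j$. Put $\Gamma=5(L+1)/\eta$. Discard bin $j$ unless

$$\mu(J_{j,\ell})\le\beta_{j,\ell}:=\Gamma b^{L-\ell}a_j\quad\text{for all }\ell.\tag{B3}$$

A phase lies in at most $5b^{L-\ell}$ windows of level $\ell$. The discarded $a_j$ therefore sum to at most

$$\sum_\ell\sum_j\frac{\mu(J_{j,\ell})}{\Gamma b^{L-\ell}}\le\eta .$$

After pruning, $\eta\le\tau(1-A)\le4\eta$.

*Filters.* Let $I_j'$ be the middle fraction $1-\eta/2$ of bin $j$. For $1\le\ell\le L$, Fact A.2 block-encodes a filter $f_{j,\ell}(U)$ at cost $O(b^{\alpha\ell}\log M)$. We choose it to be at least $1-\xi$ on $I_j$ and at most $\xi$ outside $J_{j,\ell}$. We also make the last filter $f_{j,L}$ at most $\xi$ outside $I_j'$.

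Take $V$ from Lemma A.1 with $\delta=\eta$, and define

$$X_{j,\ell}=f_{j,\ell}(U)\cdots f_{j,1}(U)\,VA_j,\qquad X_j=1_{I_j'}(U)\,X_{j,L}.$$

By Lemma A.1(a,b), Eqs. (B1) and (B3), and a union bound, we can fix $V$ so that

$$\|X_{j,\ell}\|\le6\sqrt{\beta_{j,\ell}},\qquad\|X_jv\|\ge\frac\eta{20}\sqrt{a_j}\,\|v\|\quad(v\in A_j)\tag{B4}$$

for all remaining $j$ and all $\ell$. Note also that $\|X_j-X_{j,L}\|\le\xi$.

*One bin.* Let $\nu_j$ be the least integer power of $2$ that is at least $12\sqrt{\Gamma a_j}$. Put

$$\nu_{j,\ell}=\min\{1,\ b^{(L-\ell)/2}\nu_j\}.$$

Since $J_{j,0}$ is the whole circle, Eq. (B3) gives $\nu_{j,0}=1$. Thus $V$ itself block-encodes $X_{j,0}/\nu_{j,0}$.

Given a block encoding of $X_{j,\ell-1}/\nu_{j,\ell-1}$, append the filter $f_{j,\ell}$ and amplify by $s=\nu_{j,\ell-1}/\nu_{j,\ell}\in[1,\sqrt b]$. If $s>1$, then $\nu_{j,\ell}<1$, so $\|X_{j,\ell}\|/\nu_{j,\ell}\le1/2$ by Eq. (B4). Fact A.1(a) then applies and needs at most $\Lambda\sqrt b\le b^{1/2+\gamma}$ uses. The errors obey $e_\ell\le\sqrt b\,e_{\ell-1}+\xi$. They stay below $2\sqrt R\,\xi$, so the norm condition of Fact A.1(a) also holds for the approximate blocks.

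The cost of reaching level $L$ is at most

$$\sum_{\ell=1}^Lb^{(1/2+\gamma)(L-\ell+1)}\,O(b^{\alpha\ell}\log M)=\tilde O\big(R^{\max(\alpha,\,1/2+\gamma)}\big).$$

The circuit contains $O(R^{1/2+\gamma})$ filters, membership tests and copies of $V$. Each has $\mathrm{poly}(n)$ two-qubit gates.

*All bins.* This circuit depends on $j$ only through $\theta_j$, the endpoints of $A_j$, and $\nu_j$. The last takes $O(\log M)$ values. On an input in $A$, look up $j$ and these data, run the appropriate version of the circuit conditionally, and unload the data. This block-encodes an approximation to $\sum_j|j\rangle\otimes X_j/\nu_{j,L}$.

The range of $X_j$ has its phases in $I_j'$, which is separated from the other bins. We can therefore erase $j$ by estimating the phase, subtracting its bin index and uncomputing. The result block-encodes

$$X=\sum_jX_j/\nu_{j,L}$$

to error $O(M^{-10})$. The summands have orthogonal domains and orthogonal ranges. By Eq. (B4), $X$ is bounded below on $A$ by $\eta/(480\sqrt\Gamma)$. Its polar factor $Y$ maps each $A_j$ into bin $j$.

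*Completion.* Complete $Y$ to $W$, using Lemma A.1(c) with $\sigma=\eta^2/30$. By Fact A.1, $\mathrm{polylog}\,M$ uses of the encoding of $X$ successively block-encode $Y$, a constant multiple of $T^{-1}$, a constant multiple of $Q$, and its polar factor $Q$. The total error is $\tilde O(M^{-10})$. A block encoding of a unitary with error $\zeta$ implements it with error $O(\sqrt\zeta)$. Finally, Lemma B.1 bounds the left side of Eq. (1) by $\pi^2\eta^2+16\eta$. ∎

*Remark B.1.* A lookup takes $\tilde O(M)$ gates. If every core has weight at least $(1-2\eta)/R$ and every bin has weight at most $2/R$, then for small $\eta$ all $a_j$ can be taken equal and nothing is pruned. The table is then replaced by arithmetic. In either case, $D^t$ is applied by computing $j$, performing $O(\log M)$ rotations with angles proportional to $t$, and uncomputing.

### 3. Lower bound on the cost

**Theorem B.2** (Second half of Theorem 1). *Let $\alpha\in[0,1]$ and $C\le M\le d^{1/20}$. There is a unitary $U$ with the following property. Let $W$ be any unitary for which there are diagonal unitaries $D_t$ with $\|U^t-WD_tW^\dagger\|_\tau^2\le1/2$ for $t=1,\dots,M$. Then every circuit with at most $d^{1/4}$ gates and ancillas that implements $W$ to error $0.1$ has cost at least $cM^{\max(\alpha,1/2)}$.*

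*Proof.* Rounding down, take $M$ to be a power of two. The hypothesis gives $\mathrm{Re}\,\tau(D_t^\dagger W^\dagger U^tW)\ge3/4$. For a uniformly random basis state $x$, it follows that

$$\mathbb E_x\,|\langle x|W^\dagger U^tW|x\rangle|\ge3/4\qquad(t\le M).\tag{B5}$$

We first handle the dependence of the circuit on $U$. Put $s=d^{1/4}$ and round every two-qubit gate to a fixed $(0.01/s)$-net. This changes the output by at most $0.01$ for every oracle, and it leaves $e^{O(s^2\log s)}$ circuits. Attach to each of them at most $d^2$ functions of a Haar-random unitary, each $O(M)$-Lipschitz. Since $d/M^2\gg s^2\log s$, Fact A.4 shows that some unitary puts all these functions within $0.1$ of their means.

Below, $\psi_x$ denotes the output of a fixed rounded circuit on input $|x\rangle|0\rangle$.

*Case $\alpha\ge1/2$.* Let $U$ be Haar-random, and consider circuits of cost less than $(M/2)^\alpha$. Since $u\mapsto u^\alpha$ is subadditive, their oracle gates satisfy $\sum_i2^{k_i}<M/2$. Hence

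$$g_x(U)=\langle\psi_x|U^M\otimes1|\psi_x\rangle$$

is $2M$-Lipschitz. As a function of $\phi$, $g_x(e^{i\phi}U)$ is a trigonometric polynomial with strictly positive frequencies, so $\mathbb Eg_x=0$. For a suitable $U$, every $W$ implemented at this cost therefore satisfies $|\langle x|W^\dagger U^MW|x\rangle|\le0.1+2(0.01+0.1)$ for all $x$. This contradicts Eq. (B5).

*Case $\alpha<1/2$.* Let $U=S\Omega S^\dagger$ with $S$ Haar-random. Here $\Omega$ is diagonal and has each $M$th root of unity with multiplicity $d/M$. Let $\Pi_j$ be the eigenprojectors of $U$. Orthogonality of characters gives

$$\frac1M\sum_{t=1}^M|\langle x|W^\dagger U^tW|x\rangle|^2=\sum_j\|\Pi_jW|x\rangle\|^4\le\max_j\|\Pi_jW|x\rangle\|^2 .$$

By Eq. (B5), some $x$ and $j$ therefore satisfy $\|\Pi_jW|x\rangle\|\ge3/4$.

Consider a circuit with $q\le\sqrt M/100$ oracle gates, and fix $x,j$. The function $h(S)=\|(\Pi_j\otimes1)\psi_x\|$ is $(2q+2)$-Lipschitz. To bound its mean, split the $j$th eigenspace of $\Omega$ into $M/2$ equal parts, and reassign them to $M/2$ distinct other eigenvalues. Call the result $\Omega'$, and put $U'=S\Omega'S^\dagger$.

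Multiplying $S$ on the right by a Haar-random unitary commuting with $\Omega'$ leaves $U'$ fixed. It averages $\Pi_j$ to an operator of norm at most $2/M$. So any unit vector $\phi$ that depends only on $U'$ has $\mathbb E\|\Pi_j\phi\|\le\sqrt{2/M}$, whichever $n$ wires $\Pi_j$ acts on.

The oracles for $U$ and $U'$ differ only on $\Pi_j$. Exchanging them one gate at a time gives

$$\mathbb Eh\le(2q+1)\sqrt{2/M}\le0.1 .$$

For a suitable $S$, every $W$ implemented with so few oracle gates has $\|\Pi_jW|x\rangle\|\le0.31$ for all $x,j$, a contradiction. Each oracle gate costs at least $1$, which proves the claim. ∎

### 4. Diagonalization without ancillas

From now on, a *circuit* is a product of two-qubit unitaries on the $n$ system qubits. Any unitary on $m$ of them is a circuit with $O(4^m)$ gates [27].

Let $N\ge n$ be a size parameter. We use two notions.

- A unitary is *implementable* if, for every $\zeta\in(0,1)$, it is within $\zeta$ of a circuit of size $\mathrm{poly}(N/\zeta)$.
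- An operator of norm at most $\mathrm{poly}(N)$ is *tame* if, for every such $\zeta$, it is within $\zeta$ of a sum $\sum_ic_iC_i$ of circuits. The number of terms, the sizes of the $C_i$ and $\sum_i|c_i|$ must all be at most $\mathrm{poly}(N/\zeta)$.

Adjoints, products of two tame operators, and sums of polynomially many uniformly tame operators are tame. All constructions below are nested to a bounded depth, so every polynomial has an absolute degree.

**Lemma B.2.** *If $F$ is tame and Hermitian, then $e^{iF}$ is implementable.*

*Proof.* Call $C\sigma C^\dagger$ a *dressed Pauli* if $C$ is a circuit and $\sigma$ is a Pauli string, possibly the identity. Its exponential $Ce^{is\sigma}C^\dagger$ is a circuit.

We claim that any circuit $U$ with $G$ gates is within $O(\zeta)$ of a complex combination of dressed Paulis, with the number of terms, the weights and the sizes all $\mathrm{poly}(n,G,1/\zeta)$. Granting this, we expand $F$ in that form, take real parts of the coefficients, and apply the first-order Trotter formula.

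To prove the claim, let $m$ be minimal with $2^{m/2}\ge2\pi G/\zeta$. If $m>n$, expand $U$ in the Pauli basis. Otherwise, let $E_{ab}=|a\rangle\langle b|$ act on the first $m$ qubits, and put $P_b=E_{bb}$.

Write each gate of $U$ as $e^{ih}$ with $\|h\|\le\pi$. Let $C_b$ be obtained by replacing every $h$ with $h_b=(1-P_b)h(1-P_b)$. Each new gate acts on at most $m+2$ qubits, so $C_b$ is a circuit of polynomial size. It satisfies $C_bP_b=P_bC_b=P_b$.

For a unit vector $v$ and a uniformly random $b$,

$$\mathbb E_b\|(h-h_b)v\|\le\mathbb E_b\big(\|P_bhv\|+\pi\|P_bv\|\big)\le2\pi\,2^{-m/2}.$$

Apply Duhamel's formula along the trajectory of $v$ under $U$, which does not depend on $b$. It shows that $\bar C=\mathbb E_bC_b$ satisfies $\|\bar C-U\|\le\zeta$.

Since $C_bE_{ab}C_b^\dagger=C_bE_{ab}$, we have

$$\Phi:=\mathbb E_b\sum_a\big[C_bE_{ab}C_b^\dagger,\,E_{ba}\big]=\bar C-\mathbb E_b\sum_aE_{ba}C_bE_{ab}.$$

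The operator $\Phi$ is a polynomial-size combination of dressed Paulis. To see this, expand $E_{ab}$ and $E_{ba}$ in Pauli strings and use

$$i[\sigma,X]=e^{i\pi\sigma/4}Xe^{-i\pi\sigma/4}-e^{-i\pi\sigma/4}Xe^{i\pi\sigma/4}.$$

Each $E_{ba}C_bE_{ab}$ commutes with the Pauli operator $Z_1$. Hence $\Phi-Z_1\Phi Z_1=\bar C-Z_1\bar CZ_1$, and the claim holds for $U-Z_1UZ_1$.

Conjugating by Clifford circuits, the claim holds for $U-\sigma U\sigma$ for every Pauli string $\sigma$. By the matrix Hoeffding inequality [28], the average of $\sigma U\sigma$ over $O(n/\zeta^2)$ random strings is, with high probability, within $\zeta$ of its mean $\tau(U)1$. Averaging over these strings proves the claim for $U$. ∎

**Corollary B.1.**

- *(a) Let $X$ be tame and normal. If $f$ is bounded and Lipschitz on its spectrum, with constants $\mathrm{poly}(N)$, then $f(X)$ is tame.*
- *(b) If $X$ is tame and its nonzero singular values are at least $1/\mathrm{poly}(N)$, then its polar factor and its pseudoinverse are tame.*
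- *(c) A tame isometry on $A$, with $\tau(A)\le1-1/\mathrm{poly}(N)$, extends to an implementable unitary.*

*Proof.* (a) Extend $f$ to a periodic Lipschitz function on a square of polynomial size. Approximate it by a Fejér sum of degree $\mathrm{poly}(N/\zeta)$. Each term is the exponential of a combination of the commuting operators $\mathrm{Re}X$ and $\mathrm{Im}X$, so Lemma B.2 applies.

(b) Apply (a) to $X^\dagger X$.

(c) If $d\le N^C$, every unitary is implementable. Otherwise Lemma A.1(c) applies, and $Q$ in Eq. (A1) is tame by (b). By Lemma A.2, its spectrum misses an arc of length $1/\mathrm{poly}(N)$. A branch of the argument is therefore polynomially Lipschitz on that spectrum. So $Q=e^{iF}$ with $F$ tame, and Lemma B.2 applies. ∎

A *Hamiltonian with $G$ terms* is a sum of $G$ Pauli strings with coefficients in $[-1,1]$.

**Theorem B.3** (Theorem 2). *Let $0<\epsilon<1/2$, and let $U$ be a circuit with $G$ gates. There are a circuit $W$ with $\mathrm{poly}(n,G,1/\epsilon)$ gates and a diagonal unitary $D$ on $O(\log(1/\epsilon))$ qubits with $\|U-WDW^\dagger\|_\tau\le\epsilon$. The same holds for a Hamiltonian with $G$ terms, with a real diagonal $D$ on $O(\log(G/\epsilon))$ qubits.*

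*Proof.* Put $N=n+G+1/\epsilon$. Take the histogram with $R=\lceil C/\epsilon\rceil$ and $\eta=c\epsilon^2$. If $d\le N^C$, synthesize any $W$ as in Lemma B.1, or an exact eigenbasis if $r>n$.

Otherwise, let $f_j$ be the trapezoid equal to $1$ on $I_j$ and to $0$ outside bin $j$. By Lemma A.1(b), we can fix $V$ so that each $f_j(U)VA_j$ is bounded below on $A_j$ by $\eta2^{-r/2}/10$. By Corollary B.1, the sum of their polar factors is a tame isometry on $A$, and it extends to an implementable $W$. Lemma B.1 gives the result.

For a Hamiltonian, use Eq. (B2) with $w=c\epsilon$ and $\eta=c\epsilon^2/G^2$. ∎

### 5. Diagonalization in operator norm

We first treat a Hermitian operator whose spectrum has no sparsely populated region.

**Lemma B.3.** *Let $F$ be tame and Hermitian, with spectrum in an interval $\mathcal I$ of length at most $\mathrm{poly}(N)$. Suppose that every subinterval of length $w$ contains at least a fraction $\rho$ of the eigenvalues, where $1/w,1/\rho\le\mathrm{poly}(N)$. Then there are an implementable $W$ and a real diagonal $D$ on $O(\log N)$ qubits with $\|F-WDW^\dagger\|\le40w$.*

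*Proof.* We may assume that $d\ge N^C$ and that $\mathcal I$ is longer than $16w$. Cut $\mathcal I$ at points $e_0<\dots<e_R$, including its endpoints, with spacings between $8w$ and $16w$. Let $\Pi(e)$ project onto the eigenvalues at most $e$.

*One cut.* Fix $0<j<R$ and write $e=e_j$. The normalized traces of $\Pi(e-w)$ and $\Pi(e+w)$ differ by at least $\rho$. Using $O(\log(1/\rho))$ qubits, choose an initial block $A_{\le j}$ whose normalized trace lies between them, at least $\rho/3$ from each.

Put $\sigma=(\rho/3)^{3/2}/10$. Apply Lemma A.1(b) to $V$ and to $V^\dagger$. We obtain a circuit $V$ such that:

- $\Pi(e+w)V$ is bounded below by $\sigma$ on $A_{\le j}$;
- $\Pi(e-w)V$ maps $A_{\le j}$ onto $\Pi(e-w)$, with a right inverse of norm at most $1/\sigma$.

Let $f$ fall linearly from $1$ to $0$ on $[e-2w,e-w]$, and let $g$ do so on $[e+w,e+2w]$. Both are constant outside these intervals. For a small $\lambda=1/\mathrm{poly}(N)$, let $Y_j$ be the polar factor of

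$$(f+\lambda\sigma g)(F)\,VA_{\le j}.\tag{B6}$$

This operator is bounded below by $\lambda\sigma^2$ on $A_{\le j}$, so $Y_j$ is tame. We claim that $P_j=Y_jY_j^\dagger$ satisfies

$$P_j\le\Pi(e_j+2w),\qquad\|(1-P_j)\Pi(e_j-2w)\|\le\lambda.\tag{B7}$$

The first relation follows from the supports of $f$ and $g$. For the second, take a unit vector $v\in\Pi(e-2w)$. Choose $u\in A_{\le j}$ with $\Pi(e-w)Vu=v$ and $\|u\|\le1/\sigma$. Then $f(F)Vu=v$, so the operator in Eq. (B6) sends $u$ to within $\lambda$ of $v$.

*All cuts.* Eq. (B7) gives $\|(1-P_j)P_i\|\le\lambda$ for $i<j$. Extend each $Y_j$ to an implementable $W_j$. At the two ends, put $Y_0=P_0=A_{\le0}=0$ and $W_R=P_R=A_{\le R}=1$. The blocks $A_j=A_{\le j}-A_{\le j-1}$ have $\tau(A_j)\ge\rho/3$.

The operator

$$Y_{j-1}+W_j(1-A_{\le j})$$

is bounded below by $1/2$ on $1-A_j$. Its range is spanned by $P_{j-1}$ and $1-P_j$. Extend its polar factor to an implementable $W_j'$, and put $Z_j=W_j'A_j$. Then $Z_j$ is a tame isometry on $A_j$ whose range lies in $P_j$ and is orthogonal to $P_{j-1}$.

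It follows that $\|Z_j^\dagger Z_i\|\le\lambda$ for $i<j$. Hence $Z=\sum_jZ_j$ is within $O(R\lambda)$ of its polar factor $\hat Z$, which is a tame unitary.

By Eq. (B7), $Z_j$ is within $\lambda$ of its projection onto the eigenvalues in $(e_{j-1}-2w,\,e_j+2w]$. These windows are disjoint for indices of equal parity. With $D=\sum_je_jA_j$, summing over even and odd indices separately gives

$$\|F\hat Z-\hat ZD\|\le36w+\mathrm{poly}(N)\lambda\le40w$$

for $\lambda$ small enough.

Finally, extend $\hat Z(1-A_R)$ to an implementable $W$. The unitary $\hat Z^\dagger W$ is the identity on $1-A_R$, so it commutes with $D$. Thus $WDW^\dagger=\hat ZD\hat Z^\dagger$. ∎

A many-body Hamiltonian typically violates the hypothesis of Lemma B.3, because its spectrum has exponentially thin tails. We fill them by moving eigenvalues from the bulk by multiples of $2\pi/\Delta t$, which leaves the time step unchanged.

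**Theorem B.4** (Theorem 3). *Let $H$ have $G$ terms, let $0<\Delta t\le1$ and $0<\epsilon<1/2$, and let $\mu$ be the eigenphase distribution of $U=e^{-iH\Delta t}$.*

- *(a) Suppose that $\mu(I)\ge\rho>0$ for every arc $I$ of length $\epsilon$. Then there are a circuit $W$ with $\mathrm{poly}(N)$ gates and a diagonal unitary $D$ on $O(\log N)$ qubits with $\|U-WDW^\dagger\|\le C\epsilon$. Here $N=n+G+1/\epsilon+1/\rho$.*
- *(b) Suppose that $\big|\mu(I)-|I|/2\pi\big|\le\epsilon$ for every arc $I$. Then the same holds with $N=n+G+1/\epsilon$ and with $D$ given by Eq. (2).*

*Proof.* We may assume that $\epsilon$ is smaller than any given constant.

(a) Apply the construction in Theorem B.3 to $-H\Delta t$, with bins of width $\epsilon$ and with $\tau(1-A)\le\rho/2$. This gives an implementable $W_0$ and $D_0=\sum_j\theta_jA_j$. Put

$$F_0=-\Delta t\,W_0^\dagger HW_0,\qquad F_1=(1-A)F_0(1-A).$$

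By Eq. (B2), $\|F_0-(D_0+F_1)\|\le\epsilon$.

Let $\mathcal I=[-2\pi G,2\pi G)$. Each $\theta_j$ has exactly $2G$ translates by $2\pi\mathbb Z$ in $\mathcal I$. Using $O(\log G)$ further system qubits, split $A_j$ into $2G$ blocks of normalized trace at least $a_j/(4G)$. This is possible for $d\ge N^C$, and otherwise we diagonalize exactly. Let $D_1$ take the $2G$ translates as its values on these blocks, and set $F=D_1+F_1$.

The operator $F$ is tame and has spectrum in $\mathcal I$. Moreover, $e^{iF}=e^{i(D_0+F_1)}$ is within $\epsilon$ of $W_0^\dagger UW_0$.

Take a subinterval of $\mathcal I$ of length $2\epsilon$. Its middle half defines an arc of weight at least $\rho$. Consider the bins that meet this arc modulo $2\pi$. Their $a_j$ sum to at least $\rho/2$, because each $a_j$ is at most the weight of its bin and the total deficit is at most $\rho/2$. The center of each such bin has a translate in the subinterval. The subinterval therefore contains at least a fraction $\rho/(8G)$ of the eigenvalues of $F$.

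Lemma B.3 now diagonalizes $F$ to error $80\epsilon$. Exponentiating and composing with $W_0$ proves (a).

(b) Arcs of length $4\pi\epsilon$ have weight at least $\epsilon$, so (a) gives a diagonal $D$ on some number $r$ of qubits. Every eigenvalue has weight at least $1/d$, so $d\ge1/\epsilon$, and we may assume $2^r\ge1/\epsilon$.

The eigenvalues of two unitaries can be matched to within their operator-norm distance [29]. Hence the eigenphases of $D$ are uniform on arcs up to error $O(\epsilon)$. Sorted in $[0,2\pi)$, the $a$th of its $2^r$ phases is within $O(\epsilon)$ of $2\pi a/2^r$. Absorb the sorting permutation into $W$, and keep only the leading $\lceil\log_2(1/\epsilon)\rceil$ bits of $a$. This gives Eq. (2). ∎

## Appendix C: Further details on training and examples

### 1. Learning the histogram

Rotate the grid at random. Run phase estimation on uniformly random computational basis states, with accuracy $\eta/2$ bin widths and failure probability $\eta/R$. Let $q_j$ be the probability that the estimate falls in the middle fraction $1-2\eta$ of bin $j$. Then $q_j\le\mu(I_j)+\eta/R$. By Markov's inequality, $\sum_jq_j\ge1-20\eta$ for at least nine tenths of the rotations.

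After $O(R\eta^{-2}\log R)$ runs, Bernstein's inequality gives empirical frequencies with $|\hat q_j-q_j|\le\eta(q_j+1/R)$ for all $j$, with high probability. Let $a_j$ be $\max\{0,(1-2\eta)\hat q_j-2\eta/R\}$, rounded down to a multiple of $2^{-r}$. Then Eq. (B1) holds with $O(\eta)$ in place of $3\eta$.

The same samples bound each $\mu(J_{j,\ell})$ from above by $1/R$ plus a constant times the empirical frequency of the doubled window. The pruning step works with these bounds after $\Gamma$ is multiplied by a constant. Thus $\tilde O(M)$ product states determine the circuit of Theorem B.1.

### 2. Uniformity of quasi-energies

Let $\omega$ be the eigenvalue distribution of $H$, and let $p$ be the largest weight it gives to an interval of length $1$. For $\Delta t$ uniform in $[0,1]$ and every integer $k\ge1$,

$$\mathbb E|\tau(U^k)|^2\le\frac ek\int_{\mathbb R}e^{-t^2/k^2}|\tau(e^{-iHt})|^2\,dt=e\sqrt\pi\iint e^{-k^2(E-E')^2/4}\,d\omega(E)\,d\omega(E')\le Cp .$$

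The Erdős–Turán inequality states that, for every $m\ge1$,

$$\sup_I\Big|\mu(I)-\frac{|I|}{2\pi}\Big|\le\frac Cm+C\sum_{k=1}^m\frac{|\tau(U^k)|}k .$$

With $m=\lceil p^{-1/2}\rceil$, the expectation of the left side is $O(\sqrt p\log(2/p))$.

For a translation-invariant nearest-neighbor qubit chain that is not a multiple of the identity, the eigenvalue distribution of $(H-\tau(H))/\sqrt n$ converges to a nondegenerate Gaussian [30]. Hence $p\to0$. For fixed $\epsilon$, Markov's inequality then shows that Theorem B.4(b) applies for all but a vanishing fraction of $\Delta t\in[0,1]$.
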